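# ANGULAR SIMPLICIAL DEPTH AND ANTIPODAL SYMMETRY: A SHORT PROOF ON THE CIRCLE AND THE SPHERE

Claude

*Autonomous unpublished manuscript*

Liu and Singh characterized the antipodally symmetric continuous densities by their *angular simplicial depth* (ASD): it is constant on the circle, and identically $1/8$ on the two-dimensional sphere. A short, self-contained proof is given. On the sphere it consists of one identity for three signs, used twice, and one Gaussian average. The density assumption is weakened to the absence of mass on points of the circle and on great circles of the sphere.

*Key words and phrases.* Angular simplicial depth, antipodal symmetry, directional data, hemisphere probabilities.

## 1. Introduction.

This article gives a simpler proof of the main result of Liu and Singh (1992), their Propositions 3.3 and 3.6. For a distribution with a continuous density $h$, the result says that $h(\theta)=h(-\theta)$ for all $\theta$ exactly when ASD is constant on the circle, or equal to $1/8$ throughout the sphere. On the circle the constant is necessarily $1/4$.

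The difficult part is to deduce symmetry from the depth on the sphere. The existing argument has three stages:

1. *Reduction to the plane:* An exponential map and a case analysis identify $\mathrm{ASD}(\theta)+\mathrm{ASD}(-\theta)$ with a simplicial depth on the tangent plane at $\theta$.
2. *The planar equality case:* Simplicial depth $1/4$ at a point forces each line through it to bisect the distribution. Liu and Singh refer here to Liu (1990). Wagner and Welzl (2001) prove the corresponding statement for absolutely continuous distributions in every dimension, by a continuous analog of the upper bound theorem for polytopes. In the plane one can instead order the observations by polar angle, as in the theory of bivariate sign tests; see Oja and Nyblom (1989) and the account in Nagy, Wendler and Jentsch (2026).
3. *From hemispheres to symmetry:* If all hemispheres have probability $1/2$, the distribution is antipodally symmetric. Liu and Singh use this without proof. It goes back to Funk (1915), and Schneider (1970) proved it for measures by spherical harmonics. More elementary proofs are given by Rousseeuw and Struyf (2004) and Lyons (2020). The latter uses inclusion–exclusion, a central projection and the Cramér–Wold theorem for signed measures.

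We replace the first two stages by a single computation with signs, which involves no projection, ordering or continuity argument. We replace the third by the Taylor expansion of one expectation. Beyond elementary facts about expectations and power series, we use only that a characteristic function determines its distribution.

Several ingredients have precedents. The easy direction is the reflection argument of Wendel (1962). Equation (3.5) below is a population form of the count of circular triads in Kendall and Babington Smith (1940). Expansions in products of signs are familiar for sign depth [Malcherczyk, Leckey and Müller (2021)]. Recovering the powers of a linear form from the dilates of one smooth function is a standard device in approximation theory [Leshno, Lin, Pinkus and Schocken (1993)]. Bounds between simplicial depth and halfspace probabilities were studied by Wagner (2003), and no novelty is claimed for inequality (3.2) itself. The steps we have not found elsewhere are its derivation through (3.6) and the Gaussian proof of Proposition 3.3.

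Section 2 fixes the notation. Section 3 contains the proof. Section 4 deduces the companion characterizations for the other two depths of Liu and Singh, and Section 5 comments on the scope of the argument.

## 2. Definitions and notation.

Let $S_d$ be the unit sphere in $\mathbb R^{d+1}$, with $d=1$ (the circle) or $d=2$ (the sphere). Let $W,W_1,W_2,\dots$ be i.i.d. with distribution $H$ on $S_d$. We call $H$ *antipodally symmetric* if $-W$ has distribution $H$. For a continuous density $h$, this means that $h(\theta)=h(-\theta)$ everywhere. We assume throughout that

$$P(u\cdot W=0)=0\qquad\text{for every }u\neq0. \tag{2.1}$$

This holds for all continuous distributions on the circle and all absolutely continuous distributions on the sphere.

*Angular simplicial depth.* $\mathrm{ASD}(\theta)$ is the probability that $\theta$ lies on the short arc with endpoints $W_1,W_2$ when $d=1$, or in the spherical triangle with vertices $W_1,W_2,W_3$ when $d=2$. In both cases the event is that $\theta$ is a nonnegative linear combination of the vertices.

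Fix $\theta\in S_d$. By (2.1), an observation avoids any given proper subspace with probability 1. Hence, almost surely, any $d+1$ of the vectors $\theta,W_1,\dots,W_{d+1}$ are linearly independent, and there is a unique expansion

$$\theta=a_1W_1+\dots+a_{d+1}W_{d+1},\qquad\text{with all }a_i\ne0. \tag{2.2}$$

Put $s_i=\operatorname{sign}(a_i)$. The pairs $(W_i,s_i)$ are exchangeable, and

$$\mathrm{ASD}(\theta)=P(\text{all }s_i=1),\qquad \mathrm{ASD}(-\theta)=P(\text{all }s_i=-1). \tag{2.3}$$

*Imbalance.* For $u\in\mathbb R^{d+1}$, let

$$b(u)=E\operatorname{sign}(u\cdot W).$$

For $u\neq 0$, the hemisphere $\{w:u\cdot w\ge0\}$ has probability $(1+b(u))/2$.

## 3. Characterization by angular simplicial depth.

*Relations connecting ASD with the imbalance.* The following two propositions come from taking inner products of (2.2) with vectors orthogonal to $\theta$. Identities between random variables are understood almost surely.

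**PROPOSITION 3.1** (On the circle). *Assume (2.1). If $u\ne0$ and $u\cdot\theta=0$, then*

$$b(u)^2=1-2\,[\mathrm{ASD}(\theta)+\mathrm{ASD}(-\theta)]. \tag{3.1}$$

PROOF. Since $a_1(u\cdot W_1)+a_2(u\cdot W_2)=0$ and both terms are nonzero,

$$\operatorname{sign}(u\cdot W_1)\operatorname{sign}(u\cdot W_2)=-s_1s_2=1-2I(s_1=s_2).$$

Take expectations and use (2.3). □

**PROPOSITION 3.2** (On the sphere). *Assume (2.1). If $u\ne0$ and $u\cdot\theta=0$, then*

$$|b(u)|^3\le 1-4\,[\mathrm{ASD}(\theta)+\mathrm{ASD}(-\theta)]. \tag{3.2}$$

PROOF. The vector $v=\theta\times W_3$ is orthogonal to $\theta$ and $W_3$, so $a_1(v\cdot W_1)+a_2(v\cdot W_2)=0$. As on the circle, $-s_1s_2=\operatorname{sign}(v\cdot W_1)\operatorname{sign}(v\cdot W_2)$. Given $W_3$, these two factors are i.i.d. Therefore

$$Q:=E(-s_1s_2\mid W_3)=b(v)^2\ge0. \tag{3.3}$$

Any three signs $e_1,e_2,e_3\in\{-1,1\}$ satisfy

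$$1+e_1e_2+e_1e_3+e_2e_3=4I(e_1=e_2=e_3). \tag{3.4}$$

First take $e_i=s_i$. By exchangeability and (2.3), the expectation of (3.4) gives

$$3EQ=1-4\,[\mathrm{ASD}(\theta)+\mathrm{ASD}(-\theta)]. \tag{3.5}$$

Next take $e_i=s_it_i$, where $t_i=\operatorname{sign}(u\cdot W_i)$. These are the signs of the three nonzero numbers $a_i(u\cdot W_i)$, whose sum is $u\cdot\theta=0$. They cannot all agree, so the right side of (3.4) is zero. Multiplying (3.4) by $t_1t_2t_3$, we get

$$t_1t_2t_3=-s_1s_2t_3-s_1s_3t_2-s_2s_3t_1. \tag{3.6}$$

The left side has mean $b(u)^3$. By exchangeability, and since $t_3$ is a function of $W_3$, each term on the right has mean $E(t_3Q)$. Hence $|b(u)|^3=3|E(t_3Q)|\le3EQ$, and (3.5) gives (3.2). □

*From zero imbalance to symmetry.* This step is the same on the circle and the sphere.

**PROPOSITION 3.3.** *If $b(u)=0$ for Lebesgue-almost every $u\in\mathbb R^{d+1}$, then $H$ is antipodally symmetric.*

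PROOF. Let $Z$ be a standard normal vector in $\mathbb R^{d+1}$, independent of $W$. Since $|W|=1$, the conditional distribution of $Z\cdot W$ given $W$ is standard normal; denote its distribution function by $\Phi$. Fix $v\in\mathbb R^{d+1}$ and $r\in\mathbb R$. We compute the mean of $\operatorname{sign}((Z+rv)\cdot W)$ in two ways, conditioning on $Z$ and on $W$:

$$0=E\,b(Z+rv)=E\,[2\Phi(r\,v\cdot W)-1]=\sqrt{\frac2\pi}\,\sum_{k=0}^\infty\frac{(-1)^k\,E[(v\cdot W)^{2k+1}]}{2^k\,k!\,(2k+1)}\,r^{2k+1}.$$

Termwise integration is valid because $v\cdot W$ is bounded and the Taylor series of $\Phi$ converges uniformly on bounded sets. The sum vanishes for every $r$, so all odd moments of $v\cdot W$ are zero. The sine series then gives $E\sin(v\cdot W)=0$ for every $v$. Thus $W$ and $-W$ have the same characteristic function. □

*The characterization.* We can now prove the result of Liu and Singh, with (2.1) in place of a continuous density.

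**THEOREM 3.1.** *Assume (2.1).*

(a) (On the circle). *ASD is constant if and only if $H$ is antipodally symmetric. The constant is then $1/4$.*

(b) (On the sphere). *ASD is identically $1/8$ if and only if $H$ is antipodally symmetric.*

PROOF. ($\Leftarrow$) Replacing one $W_i$ by $-W_i$ preserves the distribution of the sample, reverses $s_i$ and leaves the other signs unchanged. All $2^{d+1}$ sign patterns are therefore equally likely. By (2.3), $\mathrm{ASD}(\theta)=2^{-(d+1)}$ for every $\theta$.

($\Rightarrow$) Every $u\neq0$ is orthogonal to some $\theta$. In case (b), (3.2) gives $b\equiv0$ at once. In case (a), if $\mathrm{ASD}\equiv c$, then (3.1) gives $b(u)^2=1-4c$ for all $u\ne0$. On the circle $b$ is odd, and it is continuous by (2.1) and dominated convergence, so it has a zero. Hence $c=1/4$ and again $b\equiv0$. In both cases Proposition 3.3 shows that $H$ is antipodally symmetric. □

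On the sphere a much weaker hypothesis is enough.

**COROLLARY 3.1** (On the sphere). *Assume (2.1), and let $\varepsilon\ge0$. If $\mathrm{ASD}\ge1/8-\varepsilon$ along one great circle, then the probability of every hemisphere is within $\varepsilon^{1/3}$ of $1/2$. If $\varepsilon=0$, then $H$ is antipodally symmetric.*

PROOF. For each $u\ne0$, the great circle contains a pair $\pm\theta$ orthogonal to $u$. By (3.2), $|b(u)|^3\le8\varepsilon$. When $\varepsilon=0$, apply Proposition 3.3. □

## 4. Characterizations by angular Tukey's depth and arc distance depth.

The *angular Tukey's depth* $\mathrm{ATD}(\theta)$ is the infimum of the probabilities of the closed hemispheres containing $\theta$. The *arc distance depth* is $\mathrm{ADD}(\theta)=\pi-E\,l(\theta,W)$, where $l$ denotes the angle between two unit vectors. The next statement covers Proposition 4.4 and Remark 3.2 of Liu and Singh (1992). The identity (4.1) in its proof is well known; compare Lyons (2020).

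**PROPOSITION 4.1.** *Assume (2.1). On the circle and on the sphere, the following are equivalent:*

(i) *$H$ is antipodally symmetric;*

(ii) *every hemisphere has probability $1/2$;*

(iii) *ATD is identically $1/2$;*

(iv) *ADD is constant.*

*The constant in* (iv) *must be $\pi/2$.*

PROOF. By (2.1), (i) implies (ii), and (ii) clearly implies (iii). Under (iii) every closed hemisphere has probability at least $1/2$, so $b\ge0$. Since $b$ is odd, $b\equiv0$, and Proposition 3.3 gives (i).

We always have $\mathrm{ADD}(\theta)+\mathrm{ADD}(-\theta)=\pi$. Hence (i) implies (iv), and the only possible constant is $\pi/2$. Now assume (iv), so that $E\,l(W_1,W_2)=\pi/2$. Let $Z$ be a standard normal vector independent of the sample. Its projection on a plane containing the unit vectors $x$ and $y$ has a uniform direction, so $Z\cdot x$ and $Z\cdot y$ have opposite signs with probability $l(x,y)/\pi$. Consequently,

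$$E\,[b(Z)^2]=E\,[\operatorname{sign}(Z\cdot W_1)\operatorname{sign}(Z\cdot W_2)]=1-\frac2\pi E\,l(W_1,W_2). \tag{4.1}$$

The right side is zero. Thus $b=0$ almost everywhere, and Proposition 3.3 gives (i). □

## 5. Concluding remarks.

REMARK 5.1. The proof also works on $S_3$ under (2.1), with ASD defined by (2.3). For four signs,

$$1+\sum_{i<j}e_ie_j+e_1e_2e_3e_4=8I(e_1=e_2=e_3=e_4).$$

Take $e_i=s_i$, and subtract $t_1t_2t_3t_4$ times the same identity for $e_i=s_it_i$. This gives

$$8I(s_1=s_2=s_3=s_4)=1-t_1t_2t_3t_4+\sum_{i<j}s_is_j(1-t_kt_m),$$

where $\{k,m\}$ is the complement of $\{i,j\}$. The argument for (3.3), with $v\neq0$ orthogonal to $\theta$, $W_k$ and $W_m$, shows that $E(s_is_j\mid W_k,W_m)\le0$. Since $1-t_kt_m\ge0$, we obtain

$$b(u)^4\le1-8\,[\mathrm{ASD}(\theta)+\mathrm{ASD}(-\theta)]\qquad\text{for }u\neq0,\ u\cdot\theta=0.$$

Proposition 3.3 and the reflection argument do not depend on $d$. Hence $\mathrm{ASD}\equiv1/16$ characterizes antipodal symmetry on $S_3$.

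REMARK 5.2. As in Liu and Singh (1992), the constant in Theorem 3.1 is arbitrary on the circle but prescribed on the sphere. Inequality (3.2) shows that a constant ASD on the sphere cannot exceed $1/8$. Whether a smaller constant can occur is not addressed here.
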